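# Estimating Spillovers Optimally under Serially Correlated Factors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sparse spillover effects are often estimated from regressors that share latent factors. When the loadings and idiosyncratic variances are unrestricted, the best available polynomial-time guarantee needs about $s^2$ independent observations for $s$ spillovers and up to $s$ factors. There is evidence that this cannot be improved. This paper shows that serial correlation in the factors removes the barrier. If the factor autocorrelations are of order $\rho$, a LASSO under data-driven linear constraints attains the minimax rate from $s+\rho^{-2}$ periods, up to logarithms. No condition is placed on the loadings, and hence none on factor strength. With $o(s)$ factors and uncorrelated idiosyncratic shocks, the estimator attains the minimax constant of an oracle that knows the factor-induced constraints. A lower bound for low-degree polynomials matches the term $\rho^{-2}$.

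**Keywords:** Factor analysis, Autocovariance, LASSO, Computational-statistical gap

**JEL:** C13, C23, C38, C55

## 1 Introduction

A spillover occurs when the action of one unit, such as the R&D spending of a firm, changes the outcome of another. If the network is unobserved, each of $N$ units is a possible source, and $N$ may far exceed the number of periods $T$. Manresa (2013) assumes that only $s$ sources matter and applies the LASSO of Tibshirani (1996). For well-conditioned regressors, about $s\log N$ periods then suffice.

The actions of different units, however, respond to common shocks. Dong and Yao (n.d.) propose to treat this factor structure as knowledge about the spillovers. They estimate the factors by the autocovariance method of Lam et al. (2011) and impose the implied linear constraints on the LASSO. Their error bound approaches the one for known constraints when the factors are strong, but not when they are weak. This leaves open what a dynamic factor structure is worth, and whether it can be used when the factors cannot be estimated.

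Factor-adjusted regressions, such as Kneip and Sarda (2011) and Fan et al. (2020), also need strong factors. Zhao and Chen (2026) treat heteroskedastic noise in a time series factor model, with the loading space as the target. The closest work is Kelner et al. (2024), who allow arbitrary loadings and idiosyncratic variances. For independent Gaussian observations with $r$ factors, their rescaled LASSO needs $T\gtrsim(s^2+r)\log N$ and has squared error of order $\sigma^2(s^2+r)\log N/T$. Exhaustive search needs only $T\gtrsim s\log N$. Both Kelner et al. (2024) and Buhai et al. (2024) give evidence that no polynomial-time method avoids the $s^2$. Their hard instances can be written as factor models with about $s$ white-noise factors. Chandrasekaran et al. (2025) handle ill-conditioned designs when the support is drawn at random.

This paper shows that the barrier disappears under a quantitative form of the identification condition of Lam et al. (2011), namely that no linear combination of the factors is white noise. Suppose that $r\le s$, that the factor autocorrelations are of order $\rho$, and that the idiosyncratic correlation matrix is well conditioned. We construct a polynomial-time estimator with the minimax error $\sigma^2s\log(N/s)/T$ whenever
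$$T\gtrsim(s+\rho^{-2}\log N)\log(N/s),$$
uniformly over all loadings, idiosyncratic variances and supports. Up to logarithms, an autocorrelation as small as $s^{-1/2}$ therefore closes the whole gap between $s^2$ and $s$. Two lower bounds account for the two terms.

Dynamics are known to help computation in graphical models observed along a Glauber trajectory, see Gaitonde et al. (2024) and Shen et al. (2026). Those results use single-site updates, which a panel does not provide.

Section 2 sets out the model and the idea, and Section 3 defines the estimator. Section 4 states the results, Section 5 gives examples, and Section 6 concludes. Proofs are in the appendices.

## 2 Spillovers and Serially Correlated Factors

We study one equation of the panel, without additional controls:
$$y_t=\beta'x_t+\epsilon_t,\qquad x_t=Af_t+u_t,\qquad t=1,\dots,T.\tag{1}$$
Here $\beta\in\mathbb R^N$ has at most $s$ nonzero entries, $A$ is $N\times r$, and $u_t$ is white noise. Write $\Sigma_u=\mathrm{var}(u_t)=DRD$, where $R$ is a correlation matrix and $D=\mathrm{diag}(d_1,\dots,d_N)$ has positive entries.

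Let $\Sigma_f(k)$ be the lag-$k$ autocovariance of $f_t$, normalized by $\Sigma_f(0)=I_r$. The autocovariances of $x_t$ are
$$\Sigma_x(0)=\Sigma=AA'+\Sigma_u,\qquad \Sigma_x(k)=A\Sigma_f(k)A'\quad(k\ge1).\tag{2}$$
The factor-induced constraints of Dong and Yao are $A'b=\psi$, where $\psi=A'\beta$. With $\|v\|_\Sigma^2=v'\Sigma v$, our loss is
$$\|b-\beta\|_\Sigma^2=\|A'b-\psi\|_2^2+\|b-\beta\|_{\Sigma_u}^2.\tag{3}$$
It bounds both the violation of the constraints and the weighted $L_2$ error.

The LASSO should penalize $|b_j|$ in proportion to $d_j$. The sample standard deviation of $x_{jt}$ can exceed $d_j$ by any factor, and Section 5 shows that using it can destroy consistency. Estimating $d_j$ from factor residuals would seem to require an estimate of $A$.

Serial correlation offers another route. By (2), the autocorrelation of $v'x_t$ comes only from its factor part, so a nearly white combination is nearly free of factors. If $v$ is also close to the coordinate vector $e_j$, the standard deviation of $v'x_t$ must be close to $d_j$. Since $A$ has rank at most $r$, most members of any group of many more than $r$ units have such a combination. We record their variances and regroup the others, until only one small group is left.

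## 3 Estimation

### 3.1 LASSO under Screening Constraints

Section 3.2 produces a small set of units $J$ and an estimate $\hat d_j$ for each $j\notin J$. Let $Y$, $X$, $F$, $U$ and $\epsilon$ stack the observations in rows. We define
$$\hat\beta\in\arg\min_b\ \frac1{2T}\|Y-Xb\|_2^2+\lambda\sum_{j\notin J}\hat d_j|b_j|.\tag{4}$$
Because the units in $J$ are unpenalized, $\hat\beta$ satisfies the linear constraints $X_J'(Y-X\hat\beta)=0$. These take the place of the estimated constraints $\hat A'b=\hat\psi$. Both $J$ and the weights depend on $X$ alone, so they serve every equation of the panel.

### 3.2 Construction of Constraints

Choose a group size $m\le N/2$ and a maximal lag $k_0$. For a set of periods $I$, let
$$\hat\Sigma_I(k)=|I|^{-1}\sum_{t\in I}x_tx_{t-k}'.$$
Start from $J=\{1,\dots,N\}$. Each round uses two sets of periods $I$ and $I'$, specified below. While $|J|\ge2m$, split $J$ into groups $B$ with $m\le|B|<2m$ and treat each group as follows.

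1. Let $M$ be the $B\times B$ block of $\hat\Sigma_I(0)$, and let $W=\mathrm{diag}(w_j)$ with $w_j=\{(M^{-1})_{jj}\}^{-1/2}$. Let $Q$ project onto the $r$ leading eigenvectors of $W^{-1}MW^{-1}$. For $j\in B$, set
$$v_j=w_jW^{-1}(I_{|B|}-Q)e_j,\tag{5}$$
extended by zeros outside $B$.
2. Compute $\hat\gamma_j(k)=v_j'\hat\Sigma_{I'}(k)v_j$ and $\hat\varrho_j=\max_{1\le k\le k_0}|\hat\gamma_j(k)|/\hat\gamma_j(0)$.
3. Keep the $\lfloor|B|/4\rfloor$ units with the largest $Q_{jj}$ and the $\lfloor|B|/4\rfloor$ units with the largest $\hat\varrho_j$. Remove every other unit from $J$, and record $\hat d_j=\hat\gamma_j(0)^{1/2}$ for it.

Ties are broken by index and $0/0=1$. If $M$ is singular, take $v_j=e_j$ and $Q=0$.

Each round at least halves $J$. Hence there are at most $L=\lceil\log_2(N/m)\rceil$ rounds, and the final set has $|J|<2m$. For $m\le T$ and fixed $k_0$, the total cost is $O(NTm)$ operations. An upper bound may be used in place of $r$.

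The procedure has two versions.

- The *split version* cuts the sample into consecutive intervals $I_1,\dots,I_{4L}$ of length $n=\lfloor T/(4L)\rfloor$. Round $l$ uses $I=I_{4l-2}$ and $I'=I_{4l}$.
- The *full version* always uses $I=I'=\{1,\dots,T\}$, with $x_t=0$ for $t\le0$.

The scaling $W$ is classical in factor analysis (Harris, 1962), and Pan and Yao (2008) also search for white-noise combinations of the series. The new step is to use these devices as certificates for individual variances within an elimination scheme.

## 4 Theoretical Results

We write $G_B$ for the $B\times B$ block of a square matrix $G$, and $\preceq$ for the positive semidefinite order. Fix $K\ge1$ and an accuracy $\alpha\in(0,1/20]$. Throughout, $C$ denotes a sufficiently large constant depending only on $K$ and $\alpha$.

**Assumption 1**

(i) $u_t=DR^{1/2}\eta_t$ with $\kappa=\lambda_{\min}(R)\ge1/K$. All entries of $\{\eta_t\}$ are independent, with mean zero, variance one and sub-Gaussian norm at most $K$.

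(ii) The $\epsilon_t$ are i.i.d. $N(0,\sigma^2)$, and the sequences $\{f_t\}$, $\{\eta_t\}$ and $\{\epsilon_t\}$ are independent.

(iii) One of the following holds.

- *Case S (stationary).* $f_t=\sum_{l\ge0}\Psi_l\xi_{t-l}$, where $\sum_l(1+l)\|\Psi_l\|_2\le K$ and the entries of $\{\xi_t\}$ are as in (i). The split version is used.
- *Case P (arbitrary path).* The $f_t$ are nonrandom, and $\Sigma_f(k)$ means $T^{-1}\sum_{t=k+1}^Tf_tf_{t-k}'$. The full version is used.

**Assumption 2** For some $k_0\le K$ and $0<\rho\le\bar\rho\le1$, every unit vector $a\in\mathbb R^r$ satisfies
$$\rho\le\max_{1\le k\le k_0}|a'\Sigma_f(k)a|\le\bar\rho.$$

Nothing is assumed about $A$ or $D$. The factors may have different strengths, or may affect only a few units. By conditioning, Case P covers trends, unit roots and heavy-tailed factors whose realized path satisfies Assumption 2. The upper bound in Assumption 2 always holds with $\bar\rho=1$. Our independence and tail conditions are stronger than the mixing conditions of Dong and Yao.

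Cross-sectional dependence enters through $\Lambda_m=\max_{|B|\le2m}\lambda_{\max}(R_B)$.

**Theorem 1** *Let Assumptions 1 and 2 hold. Suppose that*
$$m\ge Cr\Lambda_m\bar\rho/\rho\tag{6}$$
*and*
$$T\ge\begin{cases}C(m+\rho^{-2}\log N)\log(N/m)&\text{in Case S},\\ C\rho^{-2}m\log(N/m)&\text{in Case P}.\end{cases}\tag{7}$$
*Then, with probability at least $1-1/N$,*
$$|\hat d_j/d_j-1|\le\alpha\quad\text{for all }j\notin J.$$

When $\Lambda_m$ and $\bar\rho/\rho$ are bounded, the theorem estimates all but $O(r)$ idiosyncratic variances to relative accuracy, and it names the exceptions. Exceptions cannot be avoided. If a factor loads on one unit only, white noise can be moved between that factor and the unit's shock, so the variance is not identified.

**Theorem 2** *Let the conditions of Theorem 1 hold, with $N/s\to\infty$ and $T\ge C(s+m)\log(N/s)$. Set $\lambda=(1+5\alpha)\sigma\sqrt{2\log(N/s)/T}$. Then, with probability tending to one uniformly in $A$, $D$ and $\beta$,*
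$$\|\hat\beta-\beta\|_\Sigma^2\le(1+15\alpha)^2\,\frac{2\sigma^2(s+2m)\log(N/s)}{\kappa T}.$$

The main result follows by taking $m$ to be a large multiple of $s$ in part (i), and $m=\lceil\alpha s\rceil$ in part (ii).

**Corollary 1** *Let Assumptions 1 and 2 hold in Case S, with $r\le s$, $\lambda_{\max}(R)\le K$, $\bar\rho\le K\rho$ and $N/s\to\infty$. Suppose that*
$$T\ge C(s+\rho^{-2}\log N)\log(N/s).\tag{8}$$
*Then the following hold with probability tending to one.*

*(i) $\|\hat\beta-\beta\|_\Sigma^2\le C\sigma^2s\log(N/s)/T$.*

*(ii) If also $r=o(s)$ and $R=I_N$, then $\|\hat\beta-\beta\|_\Sigma^2\le(1+50\alpha)\,2\sigma^2s\log(N/s)/T$.*

*In Case P with $\rho\ge1/K$, the same conclusions hold with (8) replaced by $T\ge Cs\log(N/s)$.*

The rate in (i) is minimax already for $A=0$ (Raskutti et al., 2011). So is the constant 2 in (ii), see Su and Candès (2016) and Guo et al. (2024). The next result shows that no loading matrix permits a smaller constant, even when the constraints are known exactly.

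**Theorem 3** *Let Assumption 1 hold with $\lambda_{\max}(R)\le K$, $1\le r=o(s)$, $N/s\to\infty$ and $\log N=o(T)$. Take any $A$ and $D$, and any $\psi$ in the range of $A'$. Every estimator $\tilde\beta$ based on $(Y,F,U,A,D,R,\psi)$ satisfies*
$$\sup_{\|\beta\|_0\le s,\ A'\beta=\psi}P\left\{\|D(\tilde\beta-\beta)\|_2^2\ge(1-4\alpha)\frac{2\sigma^2s\log(N/s)}T\right\}\to1.$$

Since $\alpha$ is arbitrary, the feasible estimator in Corollary 1(ii) matches the best infeasible one to first order, at every factor strength.

It remains to explain the term $\rho^{-2}$ in (8). Its origin is computational, and we study it with low-degree polynomials (Kunisky et al., 2019). The construction adds dynamics to the negative-spike instance of Kelner et al. (2024) and Buhai et al. (2024).

Let $s_0$ be an integer with $2\le s_0\le\min(1/\rho,\sqrt N)$. For a set $S$ of $s_0$ units, let $P_S$ project onto the vectors supported on $S$ whose entries sum to zero. Let $\mathbb P_S$ be the Gaussian model (1) with
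$$AA'=(1-1/s_0)P_S,\qquad \beta=1_S,\qquad R=I_N,\qquad\sigma=1,$$
where $d_j^2=1/s_0$ on $S$ and $d_j=1$ elsewhere. Its $s_0-1$ factors are independent MA(1) series with first autocorrelation $\rho$. Assumptions 1 and 2 hold with $K=3$ and $\bar\rho=\rho$.

Let $\mathbb P$ be the uniform mixture of the $\mathbb P_S$. Under $\mathbb Q$, let all $x_t\sim N(0,I_N)$ and $y_t\sim N(0,2)$ be independent.

**Theorem 4** *(i) If $8Tq^2\le s_0^2$, every polynomial $\phi$ of degree at most $q$ in $(Y,X)$ satisfies*
$$|E_{\mathbb P}\phi-E_{\mathbb Q}\phi|\le\frac{5q\sqrt T}{s_0}\sqrt{\mathrm{var}_{\mathbb Q}(\phi)}.$$

*(ii) Let $T\to\infty$. Suppose an estimator using $T$ periods has loss at most $1/2$ with probability tending to one, uniformly over the $\mathbb P_S$. Then one call to it and $O(NT)$ further operations distinguish $\mathbb P$ from $\mathbb Q$ on $2T+1$ periods, with vanishing error.*

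Take $r=s$, $N\ge s^2$, $1/s\le\rho\le1/2$ and $s_0=\lfloor1/\rho\rfloor$. Accurate estimation then solves a testing problem on which degree-$q$ polynomials fail for $T=o(\rho^{-2}/q^2)$. Theorem 4 is unconditional. Extending it to all polynomial-time methods relies on the conjecture that polylogarithmic degree captures them for this problem, which is also the basis of the $s^2$ barrier.

Under that conjecture, efficient estimation needs $s+\rho^{-2}$ periods up to logarithms, and Corollary 1 attains this. The requirement falls from $s^2$ at $\rho=1/s$ to $s$ at $\rho=s^{-1/2}$.

## 5 Examples

The examples are analytic, and no simulations are reported.

**Example 1.** Known constraints do not rescue the usual LASSO. The construction is in the spirit of Kelner et al. (2024). Take one Gaussian AR(1) factor with a fixed nonzero coefficient and all loadings equal to one. Let $u_t$ be Gaussian, with $R=I_N$, $\sigma=1$ and $N\ge2T+3$. Set $d_1=d_2=1/T$, $d_j=1$ otherwise, and $\beta=T(e_1-e_2)$. Then $\psi=0$ and $\|Y\|_2=O_p(\sqrt T)$.

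On the zero-sum vectors supported on $\{3,\dots,2T+3\}$, $X$ acts as a $T\times2T$ standard Gaussian matrix, whose smallest singular value is of order $\sqrt T$. Hence some $b$ satisfies $Xb=Y$, $A'b=\psi$ and $\|b\|_1=O_p(\sqrt T)$.

Consider the LASSO weighted by sample standard deviations, with or without the true constraint, at any $\lambda>0$. Comparing its objective with that of $b$ shows that its first two coefficients are $O_p(\sqrt T)$. By (3), its loss is at least $2-o_p(1)$. The loss of $\hat\beta$ is $O_p(\log N/T)$ once $T\gg\log^2N$.

**Example 2.** The three factor designs simulated by Dong and Yao satisfy our conditions at every factor strength. The first has an AR(1) factor with $\rho=0.4$.

In the other two, the factors are three consecutive values of an MA(1) series. Any nonzero combination of them is a moving average of order at most three with at least two nonzero coefficients. By compactness, Assumption 2 holds with $k_0=3$.

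In the third design, $R$ is the covariance of fractional Gaussian noise with Hurst parameter $0.9$. Its largest eigenvalue diverges, but $\kappa$ is bounded below and $\Lambda_m=O(m^{0.8})$. So (6) holds with a constant $m$, and Theorem 2 applies.

## 6 Conclusions

A dynamic factor structure is useful knowledge about spillovers even when the factors cannot be estimated. Serial correlation certifies almost every idiosyncratic variance, and the few remaining units supply the constraints. The resulting estimator is minimax optimal at sample sizes where the problem with independent observations is believed to be intractable. Whether the factor $\Lambda_m\bar\rho/\rho$ in (6) is needed when it diverges is not settled here.

## References

Buhai, R.-D., J. Ding, and S. Tiegel (2024). Computational-statistical gaps for improper learning in sparse linear regression. *arXiv:2402.14103*.

Chandrasekaran, G., R. Meka, and K. Stavropoulos (2025). Sparse linear regression is easy on random supports. *arXiv:2511.06211*.

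de Hoog, F. R. and R. M. M. Mattheij (2007). Subset selection for matrices. *Linear Algebra and its Applications 422*, 349–359.

Dong, H. and Q. Yao (n.d.). Estimating spillovers under factor-induced constraints. Working paper.

Fan, J., Y. Ke, and K. Wang (2020). Factor-adjusted regularized model selection. *Journal of Econometrics 216*(1), 71–85.

Gaitonde, J., A. Moitra, and E. Mossel (2024). Bypassing the noisy parity barrier: Learning higher-order Markov random fields from dynamics. *arXiv:2409.05284*.

Guo, Y., S. Ghosh, H. Weng, and A. Maleki (2024). A note on the minimax risk of sparse linear regression. *arXiv:2405.05344*.

Harris, C. W. (1962). Some Rao-Guttman relationships. *Psychometrika 27*, 247–263.

Kelner, J. A., F. Koehler, R. Meka, and D. Rohatgi (2024). Lasso with latents: Efficient estimation, covariate rescaling, and computational-statistical gaps. *arXiv:2402.15409*.

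Kneip, A. and P. Sarda (2011). Factor models and variable selection in high-dimensional regression analysis. *The Annals of Statistics 39*(5), 2410–2447.

Kunisky, D., A. S. Wein, and A. S. Bandeira (2019). Notes on computational hardness of hypothesis testing: Predictions using the low-degree likelihood ratio. *arXiv:1907.11636*.

Lam, C., Q. Yao, and N. Bathia (2011). Estimation of latent factors for high-dimensional time series. *Biometrika 98*(4), 901–918.

Manresa, E. (2013). Estimating the structure of social interactions using panel data. Unpublished manuscript, CEMFI.

Oliveira, R. I. (2016). The lower tail of random quadratic forms with applications to ordinary least squares. *Probability Theory and Related Fields 166*, 1175–1194.

Pan, J. and Q. Yao (2008). Modelling multiple time series via common factors. *Biometrika 95*(2), 365–379.

Raskutti, G., M. J. Wainwright, and B. Yu (2011). Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. *IEEE Transactions on Information Theory 57*(10), 6976–6994.

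Rudelson, M. and R. Vershynin (2013). Hanson-Wright inequality and sub-gaussian concentration. *Electronic Communications in Probability 18*(82), 1–9.

Shen, E., T. Wu, M. Majid, and A. Moitra (2026). Learning Gaussian graphical models from a Glauber trajectory without mixing. *arXiv:2606.31230*.

Su, W. and E. Candès (2016). SLOPE is adaptive to unknown sparsity and asymptotically minimax. *The Annals of Statistics 44*(3), 1038–1068.

Tibshirani, R. (1996). Regression shrinkage and selection via the lasso. *Journal of the Royal Statistical Society B 58*(1), 267–288.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Zhao, D. and J. Chen (2026). Factor model estimation for high-dimensional time series with heteroskedastic noise. *arXiv:2610.00766*.

## Appendix A Proofs of Main Results

Let $Z=UD^{-1}$, with columns $Z_j$. For $v_j\ne0$, let $\theta_j=\|A'v_j\|_2^2/\|v_j\|_\Sigma^2$ be the factor share of $v_j'x_t$. The lemmas used below are proved in Appendix B.

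**Proof of Theorem 1:** Put $\tau=\alpha\rho/64$, work on the event of Lemma 3, and fix a group $B$. By (2) and Assumption 2,
$$\varrho_j:=\max_{1\le k\le k_0}\frac{|v_j'\Sigma_x(k)v_j|}{\|v_j\|_\Sigma^2}\in[\rho\theta_j,\bar\rho\theta_j].$$
Lemma 3 gives $|\hat\varrho_j-\varrho_j|\le2\tau/(1-\tau)\le4\tau$.

Let $j$ be removed from this group. Counting $j$ itself, more than $m/4$ units have $Q_{ii}\ge Q_{jj}$. Since $\mathrm{tr}\,Q=r$, it follows that $Q_{jj}\le4r/m\le1/2$.

Likewise, more than $m/4$ units have $\hat\varrho_i\ge\hat\varrho_j$. At most $2r\le m/8$ of them have $Q_{ii}>1/2$. By Lemma 1(i), one of the others has $\theta_i\le512K\Lambda_mr/m$. For this $i$,
$$\rho\theta_j\le\hat\varrho_j+4\tau\le\hat\varrho_i+4\tau\le\bar\rho\theta_i+8\tau.$$
Hence $\theta_j\le\alpha/4$ by (6). Lemma 1(ii) and (6) now give
$$\left|\frac{d_j}{\|v_j\|_\Sigma}-1\right|\le\theta_j+8\sqrt{K\Lambda_mr/m}\le\frac\alpha2.$$
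Also $|\hat d_j/\|v_j\|_\Sigma-1|\le\tau$ by Lemma 3. Therefore $|\hat d_j/d_j-1|\le(\alpha/2+\tau)/(1-\alpha/2)\le\alpha$. ∎

**Proof of Theorem 2:** Let $\delta=\hat\beta-\beta$, $h=D\delta$, $S=\mathrm{supp}(\beta)$ and $G=S\cup J$. Put
$$\bar s=s+2m,\qquad\lambda_0=\sigma\sqrt{2\log(N/s)/T},\qquad\chi=\|X\delta\|_2/\sqrt T,\qquad\omega=\|\delta\|_\Sigma.$$
Then $|G|\le\bar s$ and $\|h\|_2\le\omega/\sqrt\kappa$. We work on the events of Theorem 1 and of Lemma 4 with $p=\lceil2K\bar s/\alpha^3\rceil$. Both depend on $(F,U)$ only, and both have probability tending to one.

*Step 1: The noise.* Let $\Pi$ project onto the columns of $F$, and let $z=Z'(I_T-\Pi)\epsilon/T$. Then
$$\epsilon'X\delta/T=\epsilon'\Pi X\delta/T+z'h.$$
Given $(F,U)$, each $z_j$ is centered Gaussian with variance at most $(1+\alpha)^2\sigma^2/T$. Following the soft-thresholding argument in Guo et al. (2024), set
$$\Gamma^2=\|\Pi\epsilon\|_2^2/T+\sum_{j\in S}z_j^2+\sum_{j\notin S}\{|z_j|-(1+\alpha)\lambda_0\}_+^2.$$
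A standard normal $g$ satisfies $E(|g|-t)_+^2\le e^{-t^2/2}$ for $t\ge0$. Hence
$$E(\Gamma^2\mid F,U)\le\{r+2(1+\alpha)^2s\}\sigma^2/T\le3\bar s\sigma^2/T.$$
By Markov's inequality, $\Gamma\le\alpha\lambda_0\sqrt{\bar s}$ except with probability at most $3/\{2\alpha^2\log(N/s)\}\to0$. On that event,
$$\epsilon'X\delta/T\le(1+\alpha)\lambda_0\|h_{S^c}\|_1+\alpha\lambda_0\sqrt{\bar s}\,(\|h\|_2+\chi).\tag{A.1}$$

*Step 2: The basic inequality.* For $j\notin J$, Theorem 1 gives $(1+3\alpha)\lambda_0\le\lambda\hat d_j/d_j\le(1+7\alpha)\lambda_0$. The first-order condition of (4) and convexity of the penalty then imply
$$\chi^2\le\epsilon'X\delta/T+(1+7\alpha)\lambda_0\|h_{S\setminus J}\|_1-(1+3\alpha)\lambda_0\|h_{G^c}\|_1.$$
Insert (A.1), add $2\alpha\lambda_0\|h\|_1$ to both sides, and use $\|h_G\|_1\le\sqrt{\bar s}\|h\|_2$ and $\kappa\le1$. With $\mu=\lambda_0\sqrt{\bar s/\kappa}$, we obtain
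$$\chi^2+2\alpha\lambda_0\|h\|_1\le(1+10\alpha)\mu\omega+\alpha\mu\chi.\tag{A.2}$$

*Step 3: The error bound.* If $\chi\ge\omega$, then (A.2) gives $\omega\le\chi\le(1+11\alpha)\mu$. Otherwise it gives
$$\chi^2\le(1+11\alpha)\mu\omega,\qquad\|h\|_1\le\alpha^{-1}\sqrt{K\bar s}\,\omega.$$
By Lemma 4 and the choice of $p$, $\chi^2\ge(1-2\alpha)\omega^2$. Thus $\omega\le(1+11\alpha)\mu/(1-2\alpha)\le(1+15\alpha)\mu$. ∎

**Proof of Theorem 3:**

*Step 1: Directions that preserve the constraints.* Let $b_j=A'e_j/d_j$, and work in the span of these vectors. Put $p=\lceil\sqrt{rs}\rceil$, so that $r=o(p)$ and $p=o(s)$. As in de Hoog and Mattheij (2007), choose a set $I$ of $p$ units that maximizes the determinant of $V=\sum_{i\in I}b_ib_i'$.

For $j\notin I$, let $V_j=V+b_jb_j'$. Deleting $i\in I\cup\{j\}$ multiplies $\det V_j$ by $1-b_i'V_j^{-1}b_i$. By maximality, $j$ has the smallest of the $p+1$ numbers $b_i'V_j^{-1}b_i$, whose sum is at most $r$. Hence $b_j'V^{-1}b_j\le r/(p+1-r)=o(1)$.

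Let $c_j\in\mathbb R^N$ have entries $b_i'V^{-1}b_j$ on $I$ and zeros elsewhere, and put $g_j=e_j-c_j$. (If $A=0$, take any $I$ and $c_j=0$.) Then $A'D^{-1}g_j=0$ and $\|c_j\|_2^2=b_j'V^{-1}b_j=o(1)$. So $g_j'Rg_j=1+o(1)$ uniformly in $j$. By Lemma 2, $\max_j\|Zg_j\|_2^2\le(1+o(1))T$ with probability tending to one. We condition on such $(F,U)$.

*Step 2: A prior.* Choose $\beta^0$ supported on $I$ with $A'\beta^0=\psi$. Take $s-p$ disjoint blocks outside $I$, each of size $n_0=\lfloor N/s\rfloor$. Draw $j_l$ independently and uniformly from block $l$, and set
$$\beta=\beta^0+\mu\sum_lD^{-1}g_{j_l},\qquad\mu^2=2(1-\alpha)\sigma^2\log(n_0)/T.$$
This $\beta$ is $s$-sparse and satisfies $A'\beta=\psi$.

Reveal all indices except $j_l$. If $j_l=j$, the data reduce to one draw from $P_j=N(\mu Zg_j,\sigma^2I_T)$. Let $\mathcal L_j$ be its likelihood ratio against $N(0,\sigma^2I_T)$. Under $P_j$, $\log\mathcal L_j\sim N(\nu_j,2\nu_j)$ with $\nu_j\le(1-\alpha+o(1))\log n_0$. So $P_j(\mathcal L_j>n_0^{1-\alpha/2})\to0$ uniformly. By a change of measure, any data-dependent list $\mathcal C$ of at most $4/\alpha^2$ units satisfies
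$$n_0^{-1}\sum_jP_j(j\in\mathcal C)\le o(1)+4\alpha^{-2}n_0^{-\alpha/2}\to0.\tag{A.3}$$

*Step 3: The loss.* Suppose the squared error of $D\tilde\beta$ on block $l$ is below $(1-\alpha)^2\mu^2$. Then its entry at $j_l$ exceeds $\alpha\mu$, and its norm on the block is below $2\mu$. So $j_l$ is among its $\lfloor4/\alpha^2\rfloor$ largest entries there. By (A.3) and Markov's inequality, this happens in a fraction $o_p(1)$ of the blocks. The total squared error is therefore at least $(1-o_p(1))(s-p)(1-\alpha)^2\mu^2$. The claim follows from $(1-\alpha)^3>1-4\alpha$. ∎

**Proof of Theorem 4:** (i) Stack the vectors $(y_t/\sqrt2,x_t')'$, giving the response index 0. The result is standard Gaussian under $\mathbb Q$. Under $\mathbb P_S$ we have $A'\beta=0$, so $y_t=\beta'u_t+\epsilon_t$. The covariance is then the identity plus
$$\Delta_S=I_T\otimes\Delta_0+\rho H\otimes(1-1/s_0)P_S,$$
where $H$ is the adjacency matrix of the path on $T$ points, $v=1_S/\sqrt{s_0}$, and
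$$\Delta_0=-(1-1/s_0)vv'+(2s_0)^{-1/2}(e_0v'+ve_0').$$

Let $\tilde S$ be an independent copy of $S$, and let $\ell=|S\cap\tilde S|$. Only indices in $\{0\}\cup(S\cap\tilde S)$ contribute to the Frobenius product $\langle\Delta_S,\Delta_{\tilde S}\rangle$. On these indices, $\Delta_0$ has squared Frobenius norm at most $2\ell^2/s_0^2$, and $P_S$ at most $\ell$. Also $H$ is orthogonal to $I_T$, with $\|H\|_F^2\le2T$. By Cauchy-Schwarz and $\rho\le1/s_0$,
$$|\langle\Delta_S,\Delta_{\tilde S}\rangle|\le2T\ell^2/s_0^2+2T\rho^2\ell\le4T\ell^2/s_0^2.$$

Expand $\phi=\sum_{i\le q}\langle C_i,\mathrm{He}_i\rangle$ in Hermite tensors with symmetric coefficients, so that $\mathrm{var}_{\mathbb Q}(\phi)=\sum_{i\ge1}i!\|C_i\|_F^2$. For $\zeta\sim N(0,I+\Delta)$, we have $E\exp(a'\zeta-\|a\|_2^2/2)=\exp(a'\Delta a/2)$. So odd Hermite tensors have mean zero, and $\mathrm{He}_{2i}$ has mean $(2i-1)!!$ times the symmetrization of $\Delta^{\otimes i}$. Since $\{(2i-1)!!\}^2\le(2i)!$, Cauchy-Schwarz gives
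$$|E_{\mathbb P}\phi-E_{\mathbb Q}\phi|^2\le\mathrm{var}_{\mathbb Q}(\phi)\sum_{1\le i\le q/2}E\langle\Delta_S,\Delta_{\tilde S}\rangle^i.$$

Because $s_0^2\le N$, we have $P(\ell\ge j)\le\binom{s_0}j(s_0/N)^j\le1/j!$. By Dobinski's formula for the Bell numbers, $E\ell^{2i}\le\sum_jj^{2i}/j!\le e(2i)^{2i}$. The sum above is thus at most
$$e\sum_{i\ge1}(4Tq^2/s_0^2)^i\le8eTq^2/s_0^2,$$
and $8e<25$.

(ii) Compute the estimate $\tilde\beta$ from periods $1,\dots,T$. Average $(y_t-\tilde\beta'x_t)^2$ over periods $T+2,\dots,2T+1$, which are independent of the first $T$. Given $\tilde\beta$, the residuals form a stationary 1-dependent Gaussian sequence. The average therefore equals their variance times $1+O_p(T^{-1/2})$. This variance is at least 2 under $\mathbb Q$, and at most $3/2$ under $\mathbb P_S$ when the estimator succeeds. Comparing the average with $7/4$ gives the test. ∎

## Appendix B Proofs of Lemmas

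Below, $c$ and $C_1$ are positive constants depending only on $K$. We use two standard facts.

*Hanson-Wright inequality* (Rudelson and Vershynin, 2013). If $\zeta$ has independent centered entries with sub-Gaussian norm at most $K$, then
$$P(|\zeta'H\zeta-E\zeta'H\zeta|>t)\le2\exp\{-c\min(t^2/\|H\|_F^2,\ t/\|H\|_2)\}.$$

*Nets* (Vershynin, 2018, Chapter 4). The unit sphere of a $p$-dimensional Euclidean space has a $1/4$-net of at most $9^p$ points. The largest absolute value of a quadratic form on the sphere is at most twice that on the net.

**Lemma 1** *Suppose that $\frac12\Sigma_B\preceq M\preceq2\Sigma_B$, and let $B_0=\{j\in B:Q_{jj}\le1/2\}$. Then*

*(i) $\sum_{j\in B_0}\theta_j\le64K\Lambda_mr$;*

*(ii) $\big|d_j/\|v_j\|_\Sigma-\sqrt{1-\theta_j}\big|\le4\sqrt{K\Lambda_mQ_{jj}}$ for $j\in B_0$.*

**Proof of Lemma 1:** Restrict all vectors, and the rows of $A$, to $B$. We have $w_j^2=\min\{v'Mv:e_j'v=1\}$ and $v'Mv\ge\frac12v'\Sigma_uv\ge\|Dv\|_2^2/(2K)$. So $w_j^2\ge d_j^2/(2K)$, and
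$$W^{-1}\Sigma_uW^{-1}\preceq2K\Lambda_mI.\tag{B.1}$$
The $j$th entry of $v_j$ is $1-Q_{jj}$. Hence, for $j\in B_0$,
$$\|v_j\|_\Sigma^2\ge\tfrac12v_j'Mv_j\ge\tfrac12w_j^2(1-Q_{jj})^2\ge w_j^2/8.\tag{B.2}$$

For (i), put $\tilde A=W^{-1}A$, $\tilde M=W^{-1}MW^{-1}$ and $P=I-Q$. By (B.1), $\tilde M\preceq2\tilde A\tilde A'+4K\Lambda_mI$. So the $(r+1)$th largest eigenvalue of $\tilde M$ is at most $4K\Lambda_m$, and
$$P\tilde A\tilde A'P\preceq2P\tilde MP\preceq8K\Lambda_mI.$$
The left side has rank at most $r$, so its trace $\sum_j\|\tilde A'Pe_j\|_2^2$ is at most $8K\Lambda_mr$. Since $A'v_j=w_j\tilde A'Pe_j$, (B.2) gives (i).

For (ii), note that $e_j-v_j=w_jW^{-1}Qe_j$ and $\|Qe_j\|_2^2=Q_{jj}$. By (B.1) and (B.2),
$$\|e_j-v_j\|_{\Sigma_u}\le w_j\sqrt{2K\Lambda_mQ_{jj}}\le4\sqrt{K\Lambda_mQ_{jj}}\,\|v_j\|_\Sigma.$$
Now $\|e_j\|_{\Sigma_u}=d_j$ and $\|v_j\|_{\Sigma_u}=\sqrt{1-\theta_j}\,\|v_j\|_\Sigma$, so the triangle inequality gives (ii). ∎

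**Lemma 2** *Let $z_t=a'f_t+g'\eta_t$, where $a$ and $g$ are nonrandom and $\|a\|_2^2+\|g\|_2^2=1$. In Case S, let $I$ be any interval of $n$ periods. In Case P, let $I=\{1,\dots,T\}$, $n=T$ and $z_t=0$ for $t\le0$. For $k\ge0$ and $0<\tau\le1$,*
$$P\Big\{\Big|n^{-1}\sum_{t\in I}(z_tz_{t-k}-Ez_tz_{t-k})\Big|>\tau\Big\}\le4e^{-cn\tau^2}.$$
*In Case S, this also holds if the moving average defining $f_t$ is truncated.*

**Proof of Lemma 2:** Write $\sum_{t\in I}z_tz_{t-k}=z'Hz$, where $H$ is a partial shift with $\|H\|_2\le1$ and rank at most $n$.

In Case S with a finite moving average, $z=G\zeta$, where $\zeta$ stacks the innovations and $\|G\|_2\le K+1$. So $G'HG$ has spectral norm at most $(K+1)^2$ and Frobenius norm at most $(K+1)^2\sqrt n$, and the Hanson-Wright inequality applies. The infinite moving average follows by $L_2$ convergence.

In Case P, $z=Fa+\zeta$, where $\|Fa\|_2\le\sqrt T$ and $\zeta$ has independent sub-Gaussian entries. Apply the Hanson-Wright inequality to $\zeta'H\zeta$. Apply Hoeffding's inequality to $a'F'(H+H')\zeta$, whose coefficient vector has norm at most $2\sqrt T$. ∎

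**Lemma 3** *Let $\tau=\alpha\rho/64$. Under the conditions of Theorem 1, with probability at least $1-1/N$, every group $B$ formed by the algorithm satisfies $\frac12\Sigma_B\preceq M\preceq2\Sigma_B$ and*
$$|\hat\gamma_j(k)-v_j'\Sigma_x(k)v_j|\le\tau\|v_j\|_\Sigma^2\qquad(j\in B,\ 0\le k\le k_0).$$

**Proof of Lemma 3:** *Case P.* For each set of $2m$ units, take a net of the sphere $\|v\|_\Sigma=1$ on those coordinates. By Lemma 2, the bound $|v'\{\hat\Sigma_I(k)-\Sigma_x(k)\}v|\le\tau\|v\|_\Sigma^2$ holds for all $2m$-sparse $v$ and all $k\le k_0$, except with probability
$$4(k_0+1)\binom N{2m}9^{2m}e^{-cT\tau^2/4}.$$
This is at most $1/N$ by (7), since $m\log(N/m)\ge c\log N$. Both claims follow.

*Case S.* By (7), $n/(m+\rho^{-2}\log N)$ is as large as we wish. Fix an even $i$, and let $I_i^+$ be $I_i$ together with the $k_0$ preceding periods. Write
$$x_t=x_t^\circ+Ag_t,\qquad g_t=\sum_{l\ge n/2}\Psi_l\xi_{t-l}.$$
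Let $\mathcal F_i$ be generated by the innovations up to period $(i-2)n$. Since $k_0\le n/2$, the variables $x_t^\circ$, $t\in I_i^+$, are independent of $\mathcal F_i$.

We have $\sum_{l\ge n/2}\|\Psi_l\|_2\le2K/n$, so every coordinate of $g_t$ has sub-Gaussian norm at most $C_1/n$. Thus $\sum_{t\in I_i^+}\|g_t\|_2^2$ has sub-exponential norm at most $C_1r/n\le C_1$. Let $\mathcal E_i$ be the event that this sum is at most $C_1\log N$, with $C_1$ enlarged so that $P(\mathcal E_i^c)\le N^{-3}$.

Let $v$ be $\mathcal F_i$-measurable with $\|v\|_\Sigma=1$, so that $\|A'v\|_2\le1$. On $\mathcal E_i$,
$$n^{-1}\sum_{t\in I_i^+}(v'x_t-v'x_t^\circ)^2\le C_1\log(N)/n\le(\tau/20)^2.$$
The population autocovariances of the two series, with $v$ held fixed, differ by at most $4K/n\le\tau/8$.

Take $\tau'\in[\tau,1]$ and condition on $\mathcal F_i$. Apply Lemma 2 to $v'x_t^\circ$ with tolerance $\tau'/8$, on $I_i$ at lags $0,\dots,k_0$ and on $I_i^+$ at lag 0. The last application gives $n^{-1}\sum_{t\in I_i^+}(v'x_t^\circ)^2\le2$. By Cauchy-Schwarz, the sample autocovariances of the two series then differ by at most $\tau/2$. Therefore
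$$P\Big\{\mathcal E_i,\ \max_{0\le k\le k_0}|v'(\hat\Sigma_{I_i}(k)-\Sigma_x(k))v|>\tau'\Big\}\le C_1e^{-cn\tau'^2}.\tag{B.3}$$

The groups of round $l$ are $\mathcal F_{4l-2}$-measurable. Applying (B.3) with $\tau'=1/4$ to a net for each group gives the claim on $M$. The vectors $v_j$ of round $l$ are $\mathcal F_{4l}$-measurable, and (B.3) with $\tau'=\tau$ gives the claim on $\hat\gamma_j$. There are at most $2N$ even intervals, $2N$ groups and $2N$ vectors. The failure probability is thus at most
$$2N\big(N^{-3}+C_19^{2m}e^{-cn/16}+C_1e^{-cn\tau^2}\big)\le1/N.\qquad∎$$

**Lemma 4** *Let $p\ge s$ be an integer, $N/s\ge e$, and $T\ge C\{r+p\log(N/s)\}$. With probability at least $1-e^{-c\alpha^2T}$, we have $\max_j\|Z_j\|_2^2\le(1+\alpha)T$ and*
$$\|X\delta\|_2^2/T\ge(1-\alpha)\|\delta\|_\Sigma^2-2\|D\delta\|_1^2/p\qquad\text{for all }\delta\in\mathbb R^N.$$

**Proof of Lemma 4:** The pairs $(a,h)$ with $\|h\|_0\le p$ lie in at most $(eN/s)^p$ subspaces of dimension at most $r+p$. By Lemma 2 and the net bound, with the stated probability all nonzero such pairs satisfy
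$$1-\alpha\le\frac{\|Fa+Zh\|_2^2/T}{\|a\|_2^2+h'Rh}\le1+\alpha.$$
This includes the bound on $\|Z_j\|_2$.

We pass to general vectors by Maurey's sampling argument, as in Oliveira (2016). For $\delta\ne0$, let $a=A'\delta$ and $h=D\delta$. Let $\tilde h$ average $p$ independent vectors, each equal to $\mathrm{sign}(h_j)\|h\|_1e_j$ with probability $|h_j|/\|h\|_1$. Then $\tilde h$ is $p$-sparse with mean $h$. Taking expectations over $\tilde h$ only,
$$(1-\alpha)\|\delta\|_\Sigma^2\le(1-\alpha)E(\|a\|_2^2+\tilde h'R\tilde h)\le\frac{E\|Fa+Z\tilde h\|_2^2}T\le\frac{\|X\delta\|_2^2}T+\frac{(1+\alpha)\|h\|_1^2}p.\qquad∎$$
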